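# Provable Cost of Uneven Widths in Orthogonally Initialized Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal initialization lets gradient descent train a deep linear network at a width and a rate that do not depend on the depth. This guarantee assumes that all hidden layers are equally wide. We ask what happens when they are not, and show that the answer is governed by one number $V$, half the total variation of the reciprocal hidden widths. If $V$ is small, gradient descent converges at the rate of linear regression, at any depth. If $V$ is large, it stalls for at least $e^{(1/2-o(1))V}$ iterations. The same lower bound holds for every variance-preserving initialization with independent, rotation-invariant layers, and for gradient flow with one output we show that its exponent is attained. In particular, adding one neuron to every other layer can turn a depth-independent training time into one that is exponential in the depth. Sorting the resulting widths restores fast convergence.

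## 1 Introduction

A random weight matrix distorts the signal that passes through it, and in a deep network these distortions accumulate. Orthogonal initialization is the standard way to prevent this (Saxe et al., 2014; Pennington et al., 2017). Hu, Xiao and Pennington (2020) proved that its advantage lasts throughout training. A linear network of depth $L$ with orthogonal initial weights is trained efficiently at a width independent of $L$, while Gaussian weights require a width nearly linear in $L$.

Their negative result allows unequal widths. Their positive result takes all hidden widths to be equal, so that the hidden weight matrices are square. This looks like a convenience, since a rectangular layer is routinely initialized with orthonormal rows or columns, which also makes all of its singular values equal. One might expect the theorem to survive with the smallest width in place of the common one.

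In this work we show that it does not, and we find what replaces the width. For hidden widths $d_1,\dots,d_{L-1}$, let

$$
V=\frac12\left(\frac1{d_1}+\sum_{i=2}^{L-1}\left|\frac1{d_i}-\frac1{d_{i-1}}\right|+\frac1{d_{L-1}}\right). \tag{1}
$$

We prove three results.

- The convergence theorem of Hu et al. holds for every architecture, with $1/V$ in place of the width (Theorem 4.1).
- When $V$ is large, training at the same learning rate stalls for at least $e^{(1/2-o(1))V}$ iterations. No other distribution of singular values with the same mean square avoids this (Theorem 5.1).
- The exponent in this lower bound is sharp (Theorem 5.2).

The first two iteration counts have no separate dependence on $L$, not even a logarithmic one. They therefore locate the transition up to factors that depend only on the data and the failure probability. For widths alternating between $m$ and $m+1$, it occurs at $m\asymp\sqrt L$. For widths alternating between $m$ and $4m$, it occurs at $m\asymp L$, the scale required by Gaussian weights.

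Section 2 discusses earlier work and Section 3 sets up the problem. Sections 4 and 5 treat small and large $V$. Section 6 applies the results to specific architectures.

## 2 Related Work

**Deep linear networks.** The closest results are those of Hu et al. (2020), described above, and of Du and Hu (2019), who proved efficient convergence from Gaussian initialization at equal widths $\tilde\Omega(L)$. Zou et al. (2020) obtained a depth-independent width for linear residual networks. Arora et al. (2019) allow unequal widths, but assume approximately balanced layers and an initial point with a deficiency margin. Shamir (2019) proved an exponential lower bound at width one. Like Shamir and Hu et al., we obtain a lower bound by showing that the gradient is tiny near the initial point. We know of no earlier analysis of how the training time from random orthogonal weights depends on the sequence of widths.

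**Signal propagation at initialization.** For weights with iid entries, fluctuations are controlled by $\sum_i1/d_i$ (Hanin and Rolnick, 2018; Hanin and Nica, 2020). That sum ignores the order of the layers and decreases when any layer is widened. The quantity $V$ has neither property. Martens (2021) studied kernel approximations for the rectangular orthogonal layers used here, and Day et al. (2023) found depth-independent fluctuations in orthogonal tanh networks of constant width. Kogler et al. (2026) use Lyapunov exponents to choose the initial scale of narrow networks.

**Products of random matrices.** An orthogonal expansion followed by an orthogonal contraction is a scaled corner of a Haar matrix. Lyapunov exponents for products of such corners are known (Forrester, 2015; Ahn and Van Peski, 2021), and the reduction to independent scalar factors goes back to Cohen and Newman (1984). The decay rate of a single input at initialization is thus classical. Our contribution concerns training, with bounds that are uniform over architectures.

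## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For a tuple $\theta=(W_1,\dots,W_L)$, let $|\theta|^2=\sum_i\|W_i\|_F^2$. Products are abbreviated $W_{j:i}=W_j\cdots W_i$, with $W_{i-1:i}=I$. The digamma function is $\psi$. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

### 3.2 Problem Setup

The data are $X\in\mathbb R^{d_x\times n}$, with $X\ne0$, and $Y\in\mathbb R^{d_y\times n}$. The network has $L\ge2$ layers $W_i\in\mathbb R^{d_i\times d_{i-1}}$, where $d_0=d_x$ and $d_L=d_y$. Its output and loss are

$$
U=\alpha W_{L:1}X,\qquad \ell(\theta)=\tfrac12\|U-Y\|_F^2,\qquad \alpha=(d_1\cdots d_L)^{-1/2}.
$$

Gradient descent is $\theta(t+1)=\theta(t)-\eta\nabla\ell(\theta(t))$, and gradient flow is $\dot\theta=-\nabla\ell(\theta)$.

An initialization is **isotropic** if the layers are independent, their entries have second moment one, and the law of each layer is invariant under left and right multiplication by orthogonal matrices. Every such initialization preserves the squared norm of an input in expectation.

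Let $D_i=\max\{d_{i-1},d_i\}$. The **orthogonal** initialization is the isotropic one in which $W_i(0)/\sqrt{D_i}$ is uniformly distributed over the matrices with orthonormal columns (if $d_i\ge d_{i-1}$) or orthonormal rows (otherwise). For equal hidden widths $m\ge\max\{d_x,d_y\}$, this is exactly the setting of Hu et al.

Put $\phi(d)=\frac12(\log\frac d2-\psi(\frac d2))$, and define

$$
v_i=\frac1{d_i}-\frac1{D_i},\qquad \lambda_i=\phi(d_i)-\phi(D_i),\qquad \Lambda=\phi(d_1)+\sum_{i=2}^{L-1}\lambda_i .
$$

Equation (1) can be rewritten as $V=1/d_1+\sum_{i=2}^{L-1}v_i$. Since $1/d_i\le1/d_1+v_2+\dots+v_i$, we have

$$
\frac1{d_i}+\sum_{k=i+1}^jv_k\le V\qquad(1\le i\le j\le L-1). \tag{2}
$$

Integrating the standard bounds $\frac1{2x^2}\le\psi'(x)-\frac1x\le\frac1{2x^2}+\frac1{6x^3}$ shows that, for $d\le D\le\infty$, the difference $\phi(d)-\phi(D)$ lies between $\frac12(\frac1d-\frac1D)$ and $1+\frac1d$ times that number. Hence, if $d_{\min}$ is the smallest hidden width,

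$$
\frac V2\le\Lambda\le\Big(1+\frac1{d_{\min}}\Big)\frac V2,\quad
0\le\lambda_i\le v_i\le1,\quad
\sum_{i=1}^Lv_i\le V+1,\quad
\Big|\sum_{i=1}^L\lambda_i-\Lambda\Big|\le1. \tag{3}
$$

### 3.3 Two Basic Lemmas

Let $A_i=W_i(0)/\sqrt{d_i}$, so that $\alpha W_{L:1}(0)=A_{L:1}$. Under an isotropic initialization, the law of $\zeta_i=\|A_iu\|^2$ is the same for all unit vectors $u$, and $\mathbb E\zeta_i=1$. Conditioning on one layer at a time gives, for fixed $x$,

$$
\big(\|A_{j:i+1}x\|^2\big)_{j\ge i}\ \overset{d}{=}\ \big(\|x\|^2\zeta_{i+1}\cdots\zeta_j\big)_{j\ge i}, \tag{4}
$$

with independent factors.

**Lemma 3.1.**

*(a) Under orthogonal initialization, $\mathbb E\log\zeta_i=-2\lambda_i$ and $\operatorname{Var}\log\zeta_i\le72v_i$. Moreover, $\mathbb E\zeta_i^s\le e^{36s(s-1)v_i}$ for $s\in[-d_i/4,0]\cup[1,\infty)$.*

*(b) Under any isotropic initialization, $\mathbb E\zeta_i^s\le e^{-2s\lambda_i+36s^2v_i}$ for $s\in(0,1]$.*

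The proof is in Appendix A.

The second lemma controls the network on a whole ball around $\theta(0)$. Fix a matrix $Q$ with $d_x$ rows, and let

$$
\Phi(\theta)=\alpha W_{L:1}Q,\qquad M_{0,j}=A_{j:1}Q,\qquad M_{i,j}=A_{j:i+1}/\sqrt{d_i}\quad(1\le i\le j\le L).
$$

A set of layers $S=\{k_1<\dots<k_a\}$ has $a+1$ **gaps**, namely the pairs $(0,k_1-1),(k_1,k_2-1),\dots,(k_a,L)$. The gap $(i,j)$ consists of the layers $i+1,\dots,j$, so the matrices $M_{i,j}$ of different gaps are independent. Let $c_S$ be the product of $\|M_{i,j}\|$ over the gaps of $S$, except that $c_\emptyset=\|M_{0,L}\|_F$.

**Lemma 3.2.** *Let $z>0$, $q\in\{0,1,2\}$ and $|\theta-\theta(0)|\le\sqrt z$. The $q$-th derivative of $\Phi$, as a multilinear map from $|\cdot|$ to $\|\cdot\|_F$, satisfies*

$$
\|\Phi^{(q)}(\theta)\|\le15\,z^{-q/2}\Big(\sum_{|S|\ge q}z^{|S|}c_S^2\Big)^{1/2}.
$$

*Proof.* Write $\Delta=\theta-\theta(0)$. Expanding the product gives

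$$
\Phi(\theta)=\sum_SM_{k_a,L}\,\Delta_{k_a}\,M_{k_{a-1},k_a-1}\cdots\Delta_{k_1}\,M_{0,k_1-1}. \tag{5}
$$

For a direction $\xi$ with $|\xi|=1$, define

$$
P(y)=\sum_{|S|\ge q}c_S\prod_{k\in S}\big(\|\Delta_k\|_F+y\|\xi_k\|_F\big).
$$

By (5), the $q$-th derivative of $\Phi$ along $\xi$ has norm at most $P^{(q)}(0)$. This is at most $q!\,z^{-q/2}P(\sqrt z)$, because $P$ has nonnegative coefficients.

The numbers $x_k=\|\Delta_k\|_F+\sqrt z\|\xi_k\|_F$ satisfy $\sum_kx_k^2\le4z$. By Cauchy–Schwarz, as in the usual pointwise bound in Fock space (Bargmann, 1961),

$$
P(\sqrt z)^2\le\Big(\sum_{|S|\ge q}z^{|S|}c_S^2\Big)\prod_k\Big(1+\frac{x_k^2}z\Big)\le e^4\sum_{|S|\ge q}z^{|S|}c_S^2 .
$$

Finally, $2e^2<15$, and mixed second derivatives obey the same bound by polarization. ∎

## 4 Efficient Convergence when the Widths Vary Little

In this section we show that $1/V$ acts as the width of an orthogonally initialized network.

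Let $W^*$ minimize $\frac12\|WX-Y\|_F^2$, and let $\ell^*$ be the minimum value. Let $r$ be the rank of $X$ and $\sigma$ its smallest nonzero singular value. Put $\kappa=\|X\|^2/\sigma^2$ and $\tilde r=\|X\|_F^2/\|X\|^2$.

**Theorem 4.1.** *Let $\delta\in(0,1)$, and suppose that*

$$
\frac1V\ge C\,\tilde r\kappa\big(d_y(1+\|W^*\|^2)+\log(1/\delta)\big) \tag{6}
$$

*for a sufficiently large universal constant $C$. Run gradient descent from the orthogonal initialization with $\eta\le d_y/(2L\|X\|^2)$. With probability at least $1-\delta$,*

$$
\ell(0)-\ell^*\le O\Big(1+\frac{\log(1/\delta)}{d_y}+\|W^*\|^2\Big)\|X\|_F^2, \tag{7}
$$

$$
\ell(t)-\ell^*\le\Big(1-\frac{\eta L\sigma^2}{2d_y}\Big)^t(\ell(0)-\ell^*)\qquad\text{for all }t\ge0.
$$

At constant width $m$ we have $V=1/m$. The theorem then contains Theorem 4.1 of Hu et al., which has $\kappa^2$ in place of $\kappa$ and also requires $m\ge d_x$. In general, (6) puts no upper bound on any width or on any ratio of widths.

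### 4.1 Proof of Theorem 4.1

At constant width, products of hidden layers are exact multiples of isometries. This fails here, so we control the second derivative of the network instead, as Liu et al. (2020) do for wide networks. We then bound the length of the trajectory in the manner of Oymak and Soltanolkotabi (2019).

Take a compact singular value decomposition $X=Q\Sigma\tilde Q^\top$, and use this $Q\in\mathbb R^{d_x\times r}$ in Section 3.3. With $R=(\Phi-W^*Q)\Sigma$, we have $\ell-\ell^*=\frac12\|R\|_F^2$. Set $\mu=\sqrt{L/d_y}$. Since $\tilde r\kappa\ge r$, condition (6) implies

$$
1/V\ge C\big(r+d_y+\log(1/\delta)\big). \tag{8}
$$

**Lemma 4.2.** *With probability at least $1-\delta/2$, (7) holds, and each of the matrices $M_{0,k-1}$ and $\sqrt{d_y}M_{k,L}^\top$, for $1\le k\le L$, changes the length of every vector by a factor in $[0.9,1.1]$.*

The proof is in Appendix B. The next lemma avoids a union bound over pairs of layers by using the independence of the gaps.

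**Lemma 4.3.** *There is a universal $c_0>0$ such that the following holds with $\rho=c_0/\sqrt{LV}$. With probability at least $1-\delta$, the conclusions of Lemma 4.2 hold and $\|\Phi''(\theta)\|\le0.01\mu/\rho$ whenever $|\theta-\theta(0)|\le\rho$.*

*Proof.* Let $p=\lfloor1/V\rfloor$, let $1\le i\le j\le L-1$, and let $g\sim\mathcal N(0,I_{d_i})$ be independent of the weights. We have $\mathbb E(\|g\|^2/d_i)^p=\prod_{l=0}^{p-1}(1+2l/d_i)\le e^{p^2/d_i}$. By (4), Lemma 3.1(a) and (2),

$$
\mathbb E\|M_{i,j}g\|^{2p}\le e^{36p^2V}\le e^{36p}.
$$

Keeping only the top singular direction of $M_{i,j}$ gives

$$
\mathbb E_g\|M_{i,j}g\|^{2p}\ge(2p-1)!!\,\|M_{i,j}\|^{2p}\ge(p/e)^p\|M_{i,j}\|^{2p}.
$$

So $\|M_{i,j}\|^2$ has $L^p$ norm at most $C_1V$, for a universal $C_1$.

Set $z=1/(C_1LV)$, and let

$$
G=\sum_{|S|\ge2}z^{|S|}\prod\|M_{i,j}\|^2,
$$

where the product runs over the gaps of $S$ other than the first and the last. Minkowski's inequality and independence give

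$$
\|G\|_{L^p}\le\sum_{a\ge2}\frac{(zL)^a}{a!}(C_1V)^{a-1}\le\frac1{C_1V}=zL.
$$

By Markov's inequality and (8), $G\le ezL$ except with probability $e^{-p}\le\delta/2$.

On the event of Lemma 4.2, the first and last gaps together contribute a factor of at most $1.1^4/d_y$ to $c_S^2$. Lemma 3.2 therefore gives, on the ball of radius $\sqrt z$,

$$
\|\Phi''\|\le\frac{15}z\sqrt{\frac{1.1^4\,ezL}{d_y}}\le\frac{30\mu}{\sqrt z}.
$$

Take $\rho=\sqrt z/3000$. ∎

*Proof of Theorem 4.1.* Work on the event of Lemma 4.3. By (5), the adjoint of $\Phi'(\theta(0))$ sends a matrix $B$ to the tuple $(M_{k,L}^\top BM_{0,k-1}^\top)_{k=1}^L$. By Lemma 4.2, this tuple has norm between $0.81\mu\|B\|_F$ and $1.21\mu\|B\|_F$. On the ball of radius $\rho$, the derivative $\Phi'$ changes by at most $0.01\mu$. Since $\nabla\ell=(\Phi')^*(R\Sigma)$, throughout this ball we have $\|\Phi'\|\le1.22\mu$ and

$$
0.8\,\mu\sigma\|R\|_F\le|\nabla\ell|\le1.22\,\mu\|X\|\,\|R\|_F. \tag{9}
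$$

Also $\rho\mu=c_0/\sqrt{Vd_y}$ and $\|X\|_F^2=\tilde r\kappa\sigma^2$, so (6) and (7) give

$$
\|R(0)\|_F\le\rho\mu\sigma/4. \tag{10}
$$

We prove two properties by induction on $t$:

- $\mathcal A(t)$: $\ \|R(t)\|_F^2\le(1-\frac12\eta\mu^2\sigma^2)^t\|R(0)\|_F^2$.
- $\mathcal B(t)$: $\ |\theta(t)-\theta(0)|\le2.5\,(\|R(0)\|_F-\|R(t)\|_F)/(\mu\sigma)$.

Both hold at $t=0$. Assume they hold at time $t$, and let $g=\nabla\ell(\theta(t))$. We may assume $R(t)\neq0$. By (9), the step has length $\eta|g|\le0.61\|R(0)\|_F/(\mu\sigma)$. By $\mathcal B(t)$ and (10), the whole step lies in the ball. Taylor's theorem now gives

$$
\begin{aligned}
\ell(t+1)-\ell(t)
&=\langle R(t),R(t+1)-R(t)\rangle+\tfrac12\|R(t+1)-R(t)\|_F^2\\
&\le-\eta|g|^2+\tfrac12\eta^2|g|^2\Big(\frac{0.01\mu}\rho\|X\|\,\|R(t)\|_F+1.22^2\mu^2\|X\|^2\Big).
\end{aligned}
$$

By (10), the last bracket is at most $2\mu^2\|X\|^2\le1/\eta$. Hence $\|R(t+1)\|_F^2\le\|R(t)\|_F^2-\eta|g|^2$, and (9) yields $\mathcal A(t+1)$. The same inequality gives

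$$
\|R(t)\|_F-\|R(t+1)\|_F\ge\frac{\eta|g|^2}{2\|R(t)\|_F}\ge0.4\,\mu\sigma\cdot\eta|g|,
$$

which yields $\mathcal B(t+1)$. ∎

## 5 Exponential Curse of Oscillating Widths

We now show that training stalls when $V$ is large. The result applies to all isotropic initializations, with no assumption on moments beyond the second.

**Theorem 5.1.** *Let $\delta\in(0,1)$ and $\omega=\log\frac{V+2}\delta$. For a sufficiently large universal constant $C$, put*

$$
K=\exp\big(\Lambda-C(\sqrt{V\omega}+\omega)\big),
$$

*and suppose that $K\|Y\|_F\ge10\|X\|_F$. Under any isotropic initialization, the following holds with probability at least $1-\delta$. For every learning rate $\eta$ and every $t$ with*

$$
\eta t\le\frac K{L\|X\|_F\|Y\|_F},
$$

*we have $\|U(t)\|_F\le\|X\|_F/K$ and $\ell(t)\ge0.4\|Y\|_F^2$. The same holds for gradient flow, with $t$ in place of $\eta t$.*

For fixed data and the learning rates of Theorem 4.1, the factor $L$ cancels. The plateau then lasts at least $\exp(\Lambda-O(\sqrt{V\log V}))$ iterations, and $\Lambda\ge V/2$. This diverges however slowly $V$ grows with the depth. Multiplying $\alpha$ by a gain is the same as rescaling $X$, so gains up to $e^{(1-\epsilon)\Lambda}$, for fixed $\epsilon>0$, still leave an exponentially long plateau.

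The next theorem shows that $\Lambda$ is the correct exponent. Let $d_{\max}=\max_{0\le i\le L}d_i$.

**Theorem 5.2.** *Fix data with $d_y=1$ and $Y=W^*X\ne0$, and fix $\epsilon\in(0,0.4)$ and $\delta\in(0,1)$. There is a constant $C'$, depending only on these, such that the following holds for every architecture with $V\ge C'$.*

*Draw the orthogonal initialization, and replace $W_L(0)$ by $-W_L(0)$ if $\langle U(0),Y\rangle<0$. Let $T$ be the first time at which gradient flow reaches $\ell\le\epsilon\|Y\|_F^2$. With probability at least $1-\delta$,*

$$
\Lambda-\log L-C'\sqrt{V\log V}\ \le\ \log T\ \le\ \Lambda+2\log d_{\max}+C'\sqrt V .
$$

Thus $\log T=(1+o(1))\Lambda$ whenever $V\gg\log(Ld_{\max})$. The sign is already correct with probability $1/2$, so without the sign change the same bounds hold with probability at least $1/2-\delta$. Together, the two theorems show that no isotropic initialization has a smaller exponent than the orthogonal one.

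### 5.1 Proof of Theorem 5.1

Apply Section 3.3 with $Q=X/\|X\|_F$, and write $F_{i,j}=\|M_{i,j}\|_F^2$. Then $F_{i,i}=1$ for all $i$. By Lemma 3.2, it suffices to bound

$$
Z=\sum_Sz^{|S|}\prod_{\text{gaps }(i,j)\text{ of }S}F_{i,j}\ \ge\ \sum_Sz^{|S|}c_S^2 .
$$

The mean of $Z$ is $(1+z)^L$, which shows no decay. We use fractional moments and coarse graining, a method from the theory of disordered systems (see Derrida et al., 2009). Fix $s\in(0,1]$, and let $\beta_k=e^{-2s\lambda_k+36s^2v_k}$.

**Lemma 5.3.** *For $0\le i\le j\le L$, we have $\mathbb EF_{i,j}^s\le3\prod_{k=i+1}^j\beta_k$.*

*Proof.* Let $g$ be an independent standard Gaussian vector. We have $M_{i,j}=A_{j:i+1}M_{i,i}$, and $\mathbb E\|M_{i,i}g\|^{2s}\le1$ by Jensen's inequality. So (4) and Lemma 3.1(b) give $\mathbb E\|M_{i,j}g\|^{2s}\le\prod_{k=i+1}^j\beta_k$.

Given the weights, $\|M_{i,j}g\|^2$ is $F_{i,j}$ times a convex combination of squared standard Gaussians. By concavity, $\mathbb E_g\|M_{i,j}g\|^{2s}\ge F_{i,j}^s\,\mathbb E|g_1|^{2s}$. Hölder's inequality, with $\mathbb Eg_1^2=1$ and $\mathbb Eg_1^4=3$, gives $\mathbb E|g_1|^{2s}\ge1/3$. ∎

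Applying this lemma to each term of $Z$ would lose powers of $L$. We avoid that loss by first grouping the layers into $O(V+1)$ blocks.

**Lemma 5.4.** *Let $N=V+2$ and $z=N^{-1/s}/(2L)$. Then $\mathbb EZ^s\le C\exp(-2s\Lambda+36s^2N)$.*

*Proof.* Split the layers into consecutive blocks, closing a block as soon as the sum of its $v_k$ reaches $1$. By (3), there are at most $N$ blocks, and the sum in each is at most $2$. Since $\lambda_k\le v_k$, every block $b$ satisfies

$$
\prod_{k\in b}\beta_k\ge e^{-4}. \tag{11}
$$

For a set $J$ of blocks, let $Z_J$ be the part of $Z$ that comes from the sets $S$ meeting exactly the blocks in $J$. The layers outside these blocks form at most $|J|+1$ maximal intervals, which we call *runs*. We index a run by a pair $(i,j)$, as we do a gap. Let $\mathcal F_J$ be the $\sigma$-field generated by the layers in the runs.

Fix a set $S$ that contributes to $Z_J$. Each run lies within one gap of $S$. Each gap contains at most one run, because two runs are separated by a block that meets $S$.

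The entries of an isotropic layer are uncorrelated and have second moment one. Hence, for $i<j$, averaging $F_{i,j}$ over its last layer $A_j$ gives $F_{i,j-1}$, and averaging it over its first layer $A_{i+1}$ gives $F_{i+1,j}$. We can therefore average away the two ends of each gap until only its run remains. A gap with no run averages to $1$. This shows that

$$
\mathbb E\Big[\prod_{\text{gaps}}F_{i,j}\ \Big|\ \mathcal F_J\Big]=\prod_{\text{runs}}F_{i,j}.
$$

The right side is the same for all such $S$. Summing over them, and using $(1+z)^L-1\le2zL$, we obtain

$$
\mathbb E[Z_J\mid\mathcal F_J]=\prod_{b\in J}\big((1+z)^{|b|}-1\big)\prod_{\text{runs}}F_{i,j}\le N^{-|J|/s}\prod_{\text{runs}}F_{i,j}.
$$

The conditional Jensen inequality, the independence of the runs, Lemma 5.3 and (11) now give

$$
\mathbb EZ_J^s\le N^{-|J|}\,3^{|J|+1}e^{4|J|}\prod_{k=1}^L\beta_k .
$$

Since $Z^s\le\sum_JZ_J^s$, it follows that

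$$
\mathbb EZ^s\le3\Big(1+\frac{3e^4}N\Big)^N\prod_{k=1}^L\beta_k\le C\prod_{k=1}^L\beta_k .
$$

By (3), the last product is at most $\exp(-2s(\Lambda-1)+36s^2N)$. ∎

*Proof of Theorem 5.1.* Choose $s=\min\{1,\sqrt{\omega/N}\}$, and note that $\omega\ge\log2$. By Lemma 5.4 and Markov's inequality, with probability at least $1-\delta$,

$$
\log\frac{30\sqrt Z}{zL}\le-\Lambda+18sN+O(\omega/s)\le-\Lambda+C(\sqrt{V\omega}+\omega).
$$

That is, $30\sqrt Z\le zL/K$. On the ball $|\theta-\theta(0)|\le\sqrt z$, Lemma 3.2 with $q=0$ gives

$$
\|U\|_F\le15\sqrt Z\,\|X\|_F\le\|X\|_F/K\le0.1\|Y\|_F,
$$

so $\ell\ge0.4\|Y\|_F^2$ there. With $q=1$ it gives

$$
|\nabla\ell|\le15\sqrt{Z/z}\,\|X\|_F\cdot1.1\|Y\|_F\le\sqrt z\cdot\frac{L\|X\|_F\|Y\|_F}K .
$$

Neither gradient descent nor gradient flow can therefore leave the ball within the stated time. ∎

### 5.2 Proof of Theorem 5.2

In this proof, implied constants may depend on $X$, $Y$, $\epsilon$ and $\delta$.

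**Lower bound.** Changing the sign of $W_L(0)$ does not change $Z$. So Theorem 5.1 applies, and we use it with failure probability $\delta/2$. It gives the lower bound on $T$, and also $\|U(0)\|^2\le e^{-2\Lambda+O(\sqrt{V\log V})}$.

**Initial progress.** Define $\gamma=1-\|U-Y\|/\|Y\|$, which is nondecreasing along the flow. Then

$$
\gamma\ge\gamma-\frac{\gamma^2}2=\frac{\langle U,Y\rangle-\frac12\|U\|^2}{\|Y\|^2}.
$$

After the sign change, $\langle U(0),Y\rangle=|A_{L:1}XY^\top|$, and $XY^\top\ne0$. By (3), (4) and Lemma 3.1(a), the logarithm of this quantity has mean $-\Lambda+O(1)$ and variance $O(V)$. By Chebyshev's inequality, it is at least $-\Lambda-O(\sqrt V)$ with probability at least $1-\delta/2$. For large $V$ the term $\|U(0)\|^2$ is negligible in comparison, so

$$
\gamma(0)\ge e^{-\Lambda-O(\sqrt V)}. \tag{12}
$$

**A gradient inequality.** The flow exists for all time, since $\int|\dot\theta|^2dt\le\ell(0)$. Consider times $t<T$, so that $0<\gamma<1$. All layers satisfy the same equation

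$$
\frac d{dt}\|W_i\|_F^2=-2\langle W_i,\nabla_{W_i}\ell\rangle=-2\langle U,U-Y\rangle,
$$

which is the usual conservation law (Du et al., 2018). Let $a(t)$ be the common change in $\|W_i\|_F^2$, and put $w=\sqrt{d_{\max}^2+a}$. Since $\|W_i(0)\|_F^2=d_id_{i-1}$ and $U\ne0$, we have $0<\|W_i\|_F\le w$. Hence

$$
\dot w\le\min_i\|\nabla_{W_i}\ell\|_F\le|\nabla\ell|/\sqrt L. \tag{13}
$$

Write $U=b^\top W_1X$, where $b^\top=\alpha W_{L:2}$. Then $\nabla_{W_1}\ell=b\,(U-Y)X^\top$, and $\|b\|\ge\|U\|/(w\|X\|)$. Moreover, $U-Y$ lies in the row space of $X$, and $\|U\|\ge\gamma\|Y\|$. Therefore

$$
|\nabla\ell|\ge\|b\|\,\sigma\,\|U-Y\|\ge\frac{\|Y\|^2\gamma(1-\gamma)}{\sqrt\kappa\,w}.
$$

Differentiating $\ell=\frac12\|Y\|^2(1-\gamma)^2$ and using this inequality twice, we get

$$
\dot\gamma=\frac{|\nabla\ell|^2}{\|Y\|^2(1-\gamma)}\ \ge\ \frac{\gamma\,|\nabla\ell|}{\sqrt\kappa\,w}\ \ge\ \frac{\|Y\|^2\gamma^2(1-\gamma)}{\kappa w^2}. \tag{14}
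$$

**Upper bound.** By (13) and the first inequality in (14), $\dot w/w\le\sqrt{\kappa/L}\,\dot\gamma/\gamma$. Using (12) and $\Lambda\le V\le L$,

$$
w\le\bar w:=d_{\max}\,\gamma(0)^{-\sqrt{\kappa/L}}\le d_{\max}\,e^{O(\sqrt V)}.
$$

Now integrate (14), using $\frac1{\gamma^2(1-\gamma)}\le\frac2{\gamma^2}+\frac1{1-\gamma}$. Since $1-\gamma>\sqrt{2\epsilon}$ before time $T$,

$$
T\le\frac{\kappa\bar w^2}{\|Y\|^2}\Big(\frac2{\gamma(0)}+\log\frac1{\sqrt{2\epsilon}}\Big)\le d_{\max}^2\,e^{\Lambda+O(\sqrt V)}. \qquad∎
$$

## 6 Examples

Fix $\delta$ and data with $Y=W^*X\ne0$, and take $\eta=d_y/(2L\|X\|^2)$. Theorems 4.1 and 5.1 provide constants $0<c_1<c_2$, independent of the architecture, such that the following hold with probability at least $1-\delta$:

- If $V\le c_1$, then $\ell(t)\le(1-\frac1{4\kappa})^t\ell(0)$ for all $t$.
- If $V\ge c_2$, then $\ell(t)\ge0.4\|Y\|_F^2$ for all $t\le e^{V/3}$.

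The table evaluates (1) for several architectures. In the last two rows, $L$ is even.

| Hidden widths | $V$ | Width $m$ that gives $V\le c_1$ |
|---|---|---|
| all equal to $m$ | $1/m$ | $\Theta(1)$ |
| monotone, with minimum $m$ | $1/m$ | $\Theta(1)$ |
| decreasing to $m$, then increasing | $1/m$ | $\Theta(1)$ |
| $m,\,m+1,\,m,\,m+1,\dots,m$ | $\frac1m+\frac{L-2}{2m(m+1)}$ | $\Theta(\sqrt L)$ |
| $m,\,4m,\,m,\,4m,\dots,m$ | $\frac1m+\frac{3(L-2)}{8m}$ | $\Theta(L)$ |

**Widening can hurt.** Fix $m\ge1/c_1$. Networks of constant width $m$ or $m+1$ converge at a rate independent of $L$. The network that alternates between these widths needs at least $\exp\big((1-o(1))\frac L{4m(m+1)}\big)$ iterations as $L\to\infty$. If instead $m=\lfloor L^a\rfloor$ with $0<a<1/2$, then in the setting of Theorem 5.2 the alternating network has $\log T=(1+o(1))L/(4m^2)$.

**Order matters.** Sorting the hidden widths of any architecture gives $V=1/d_{\min}$, which by (2) is the smallest possible value. Pyramids and hourglasses thus keep the full benefit of orthogonal initialization.

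**Independence matters.** The slow networks above do have good initial points. Pad an orthogonally initialized network of width $m$ with zeros, and keep its value of $\alpha$. Gradient descent never changes the padding, so it follows the trajectory of the narrow network. The slowdown arises when a layer discards directions chosen independently of those that earlier layers added.

## 7 Conclusion

We determined how the benefit of orthogonal initialization depends on the shape of a deep linear network. The effective width is $1/V$. Small $V$ gives convergence at the rate of linear regression. Large $V$ gives an exponentially long plateau, which no isotropic initialization avoids.

Three questions remain open. Our results leave a data-dependent range of constant values of $V$ undecided. The matching upper bound is proved only for gradient flow with one output and a favorable initial sign. Finally, the lower bound does not cover an exponentially large gain, of order $e^{\Lambda}$, chosen to cancel the typical decay of the signal.

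## A Proofs for Section 3

*Proof of Lemma 3.1.* Drop the index $i$, writing $d=d_i$ and $D=D_i$. If $d=D$, then $v=\lambda=0$. In that case an orthogonal layer has $\zeta=1$, and any isotropic layer has $\mathbb E\zeta^s\le1$ for $s\in(0,1]$ by Jensen's inequality. So assume $d<D=d_{i-1}$, and let $u$ be uniform on the unit sphere of $\mathbb R^D$.

(a) For an orthogonal layer, $\zeta$ has the law of $\frac Dd\sum_{l\le d}u_l^2$, which is $D/d$ times a $\mathrm{Beta}(\frac d2,\frac{D-d}2)$ variable. Hence

$$
h(s):=\log\mathbb E\zeta^s=s\log\frac Dd+\log\frac{\Gamma(d/2+s)}{\Gamma(d/2)}-\log\frac{\Gamma(D/2+s)}{\Gamma(D/2)} .
$$

We have $h(0)=h(1)=0$ and $\mathbb E\log\zeta=h'(0)=-2\lambda$. For $y\ge1/4$,

$$
|\psi''(y)|=\sum_{k\ge0}\frac2{(y+k)^3}\le\frac2{y^3}+\frac1{y^2}\le\frac9{y^2}.
$$

If $s\ge-d/4$ and $x\ge d/2$, then $x+s\ge x/2\ge1/4$. So

$$
0\le h''(s)=\int_{d/2}^{D/2}|\psi''(x+s)|\,dx\le\int_{d/2}^{D/2}\frac{36}{x^2}\,dx=72v.
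$$

In particular, $\operatorname{Var}\log\zeta=h''(0)\le72v$. The function $h(s)-36s(s-1)v$ is concave on $[-d/4,\infty)$ and vanishes at $0$ and $1$. It is therefore nonpositive outside $(0,1)$, which proves (a).

(b) Let $a_1,\dots,a_d$ be the squared singular values of $A_i$, so that $\mathbb E\sum_la_l=D$. By invariance, $\zeta$ has the law of $\sum_{l\le d}a_{\pi(l)}u_l^2$, where $\pi$ is a uniform permutation and $a$, $\pi$, $u$ are independent. Jensen's inequality, conditionally on $u$, gives

$$
\mathbb E\zeta^s\le\mathbb E\Big(\frac Dd\sum_{l\le d}u_l^2\Big)^s=e^{h(s)}.
$$

By Taylor's theorem, $h(s)\le-2s\lambda+36s^2v$. ∎

## B Proofs for Section 4

*Proof of Lemma 4.2.*

**Forward products.** Fix a unit vector $u\in\mathbb R^r$. By (4), the sequence $\xi_j=\|M_{0,j}u\|^2$, for $0\le j\le L-1$, is a positive martingale with $\xi_0=1$. Let $\epsilon=1/20$ and $p=\epsilon/(144V)$. By (8) and (2), we have $1\le p\le d_i/4$ for every hidden layer. Lemma 3.1(a) and $\sum_{i<L}v_i\le V$ give $\mathbb E\xi_{L-1}^{\pm p}\le e^{72p^2V}$. Both $\xi_j^p$ and $\xi_j^{-p}$ are submartingales, so Doob's inequality yields

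$$
\Pr\Big[\max_j|\log\xi_j|>\epsilon\Big]\le2e^{72p^2V-p\epsilon}=2e^{-\epsilon^2/(288V)}.
$$

Take a union bound over a $\frac14$-net of the unit sphere with at most $9^r$ points. Except with probability $2\cdot9^re^{-c/V}$, for all $j\le L-1$,

$$
\|M_{0,j}^\top M_{0,j}-I\|\le2(e^\epsilon-1)<0.19 .
$$

This gives the claimed bounds for $M_{0,j}$.

**Backward products.** We have $\sqrt{d_y}M_{k,L}^\top=\tilde A_{k+1}\cdots\tilde A_L$, where $\tilde A_i=W_i(0)^\top/\sqrt{d_{i-1}}$. These are the forward products of the orthogonally initialized network with reversed widths, which has the same $V$ by (1). The previous argument applies with $d_y$ in place of $r$. By (8), the two failure probabilities sum to at most $\delta/4$.

**Initial loss.** For a unit vector $u$, the variable $\|W_L(0)u\|^2$ has the law of $d_y\zeta_L$. Multiplying it by an independent $\chi^2_{D_L}/D_L$ variable produces a $\chi^2_{d_y}$ variable. By Jensen's inequality,

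$$
\mathbb E\exp\big(\|W_L(0)u\|^2/4\big)\le\mathbb E\exp\big(\chi^2_{d_y}/4\big)=2^{d_y/2}.
$$

Condition on $H=A_{L-1:1}X$. The ratio $\|W_L(0)H\|_F^2/\|H\|_F^2$ is a convex combination of variables of this form, so it obeys the same exponential moment bound. Except with probability $\delta/4$, it is therefore at most $2d_y+4\log(4/\delta)$.

The forward bound gives $\|H\|_F\le1.1\|X\|_F$, and $U(0)=W_L(0)H/\sqrt{d_y}$. Inequality (7) now follows from

$$
\ell(0)-\ell^*\le\|U(0)\|_F^2+\|W^*\|^2\|X\|_F^2. \qquad∎
$$
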